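# How Many Bundles Must Agents Bid On? Tight Welfare Bounds for Non-adaptive Resource Scheduling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the allocation of contiguous time slots at $m$ outlets, each with $s$ slots, to agents with monotone valuations. The truthful mechanisms of Anandanarayanan, Nath and Misra (AAMAS 2025) for this problem ask every agent for all $\Theta(ms^2)$ of its values. We determine the welfare that is lost when the planner asks for fewer values and fixes its questions in advance.

Let $\rho_k=d+k/2^d$, where $d=\lfloor\log_2k\rfloor$, so that $\rho_1,\rho_2,\ldots=1,2,2.5,3,3.25,\ldots$. For fixed $k$, asking for $O(ms^{1+1/k})$ values per agent gives a deterministic truthful $\rho_k$-approximation, in time exponential in the number of agents. It also gives a polynomial-time, truthful-in-expectation $(\rho_k+1)$-approximation to the fractional optimum. Both bounds are tight. With $o(ms^{1+1/k})$ values, the two ratios are at least $\rho_{k+1}-o(1)$ and $\rho_{k+1}+1-o(1)$ as the numbers of slots and agents grow, even for randomized, non-truthful and computationally unbounded mechanisms. If the questions may be adaptive and values are polynomially bounded integers, we show that a near-linear number of them gives a truthful-in-expectation $(2+\delta)$-approximation.

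## KEYWORDS

Resource Scheduling, Social Welfare Maximization, Mechanism Design, Value Queries, Lower Bounds

## 1 INTRODUCTION

Before a planner can schedule a resource, it has to learn what the schedules are worth. A charging point operator, for example, serves electric vehicles whose owners care about the outlet, the starting time and the duration of a session. With $m$ outlets and $s$ slots there are $ms(s+1)/2$ possible sessions, which we call *bundles*. A natural way to shorten the reports is to publish a *bid form* that lists only some of the bundles. An agent whose ideal session is missing can bid on a longer one, but the extra slots may displace other agents.

Anandanarayanan, Nath and Misra [2] gave truthful mechanisms for this setting under monotone valuations. Their ratio is 2 for one outlet and $O(\sqrt s)$ for several, both measured against a linear programming (LP) relaxation, and their mechanisms read the value of every bundle. They remark that monotone valuations are demanding in the charging application, and they go on to study narrower valuation classes.

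In this paper, we keep all monotone valuations and ask how far the reports can be shortened. The best ratio turns out to be a step function of the exponent of the form size, and we find the position and the height of every step. In particular, their guarantee of half the LP value requires a form that lists a constant fraction of all bundles.

### 1.1 Related Work

Four lines of work bear on this question.

The first concerns scheduling with full information. Bar-Noy et al. [4] round the interval scheduling LP within a factor of 2 by a coloring argument, and the integrality gap of this LP approaches 2 [4, 12]. Lavi and Swamy [10] turn such roundings into mechanisms that are truthful in expectation. The single-outlet mechanism of [2] combines these two tools, and so do we. With full reports, the factor 2 extends to several outlets by laying them end to end, and we do not count this extension as new.

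The second restricts the bundles in general combinatorial auctions. Holzman et al. [8] study the tradeoff between the size of a fixed family of bundles and its worst-case welfare loss. Their framework is the closest to ours. They allow arbitrary sets of goods and focus on families generated by a partition. For arbitrary sets, polynomially many value queries lose a factor almost linear in the number of goods [5], and the optimal ratios of VCG-based mechanisms are known [11]. The hard instances there use non-contiguous bundles.

The third concerns mechanisms that sell intervals. Aumann et al. [3] give a truthful mechanism with a logarithmic ratio. Cutting the horizon into equal blocks, with a random length scale and offset, loses a factor $O(\log s)$ [6, 9] and needs only $O(ms)$ values per agent. This is the best earlier guarantee that we know for near-linear forms chosen with no knowledge of the valuations. Chawla et al. [6] obtain $O(\log s/\log\log s)$ by posted prices, using a partition tailored to known value distributions. Our forms contain overlapping bundles and use no prior, and at near-linear size they lose $O(\log\log s)$.

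The fourth studies sparse systems of intervals, for range queries [13] and for stabbing interval chains [1]. The tradeoffs there are of inverse-Ackermann type. Our problem differs because each weighted interval must fit inside a *single* member of the system. We know of no earlier superlinear lower bound on the form size for interval bidders.

### 1.2 Our Contributions

All results concern monotone valuations. A mechanism is *non-adaptive* if it chooses all its value queries before it sees any answer. Its *budget* is the number of queries per agent.

- For fixed $k$, a non-adaptive mechanism with budget $o(ms^{1+1/k})$ has ratio at least $\rho_{k+1}-o(1)$ against the optimum and $\rho_{k+1}+1-o(1)$ against the LP, as the numbers of slots and agents grow (Theorem 2). The forms may be random and differ between agents, and the mechanism may allocate bundles that it never asked about.
- One explicit form with at most $8k^2ms^{1+1/k}$ bundles supports a deterministic truthful mechanism with ratio $\rho_k$ against the optimum, in time exponential in the number of agents. It also supports a polynomial-time, truthful-in-expectation mechanism with ratio $\rho_k+1$ against the LP (Theorem 3).
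- With budget $ms(\log_2s)^c$ for a constant $c\ge3$, and at least $s$ agents, the best non-adaptive ratio is $(1+o(1))\log_2\log_2s$ (Corollary 1).
- The lower bound needs non-adaptivity. For integer values at most $V$, a polynomial-time, truthful-in-expectation mechanism has ratio $2+\delta$ with $O(\delta^{-1}ms\log^2s\log V)$ adaptive queries per agent (Theorem 4).

Table 1 lists the first steps of the tradeoff.

**Table 1: Limiting optimal ratios of non-adaptive mechanisms with budget $ms^{c}$.**

| Budget | Against the optimum | Against the LP |
|---|---|---|
| all bundles (known) | 1 | 2 |
| $3/2<c<2$ | 2 | 3 |
| $4/3<c<3/2$ | 2.5 | 3.5 |
| $5/4<c<4/3$ | 3 | 4 |
| $6/5<c<5/4$ | 3.25 | 4.25 |
| $1+\frac1k<c<1+\frac1{k-1}$ | $\rho_k$ | $\rho_k+1$ |

## 2 PRELIMINARIES

We use the model of [2], together with a limit on what the planner may ask.

### 2.1 Model

There are $n$ agents, $m$ outlets and $s\ge2$ slots. A *cell* is an outlet–slot pair. A *bundle* is a set of slots $(a,b]=\{a+1,\ldots,b\}$ at one outlet, where $0\le a<b\le s$. We write $B$ for the set of bundles.

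Agent $i$ has a private type $\theta_i:B\to\mathbb R_{\ge0}$ that is *monotone*, meaning that $I\subseteq J$ implies $\theta_i(I)\le\theta_i(J)$. Receiving nothing is worth 0, and utility is value minus payment. An *allocation* gives each agent at most one bundle and uses no cell twice. Its *welfare* is the sum of the agents' values. The largest welfare under the profile $\theta$ is $\mathrm{OPT}(\theta)$.

### 2.2 Design Desiderata

**Definition 1 (Non-adaptive mechanism).** A non-adaptive mechanism draws a random seed, which determines a form $F_i\subseteq B$ for each agent $i$. The agent reports its values on $F_i$. The allocation and the payments are arbitrary functions of the seed and the reports. The mechanism has *budget* $q$ if $\mathbb E|F_i|\le q$ for every $i$.

**Definition 2 (Incentives).** A mechanism is *dominant strategy incentive compatible* (DSIC) if truthful answers maximize each agent's expected utility, whatever the others answer. It is *individually rational* (IR) if a truthful agent has non-negative utility in every realized outcome.

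As in [2], a randomized DSIC mechanism is thus truthful in expectation.

## 3 PROBLEM SETUP

For forms $F_1,\ldots,F_n$ and a capacity $\rho\ge1$, consider the linear program

$$
\begin{aligned}
\max\quad&\sum_i\sum_{J\in F_i}\theta_i(J)\,y(i,J)\\
\text{s.t.}\quad&\sum_i\sum_{J\in F_i:\,z\in J}y(i,J)\le\rho&&\text{for every cell }z,\\
&\sum_{J\in F_i}y(i,J)\le1&&\text{for every agent }i,\\
&y\ge0.
\end{aligned}\tag{1}
$$

With $F_i=B$ and $\rho=1$, this is the relaxation used in [2]. We denote its value by $\mathrm{LP}(\theta)$, and note that $\mathrm{LP}(\theta)\ge\mathrm{OPT}(\theta)$. A mechanism has *ratio $\alpha$ against* OPT if its expected welfare under truthful answers is at least $\mathrm{OPT}(\theta)/\alpha$ for every $\theta$. The ratio against LP is defined in the same way.

For integers $k,h\ge1$, define

$$\rho_k=\lfloor\log_2k\rfloor+\frac{k}{2^{\lfloor\log_2k\rfloor}},\qquad p_h=2^{-\lfloor\log_2h\rfloor-1},\qquad p_0=1.$$

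Our lower bound produces the recurrence in part (a) of the next lemma, and our upper bound produces the sum in part (b).

**Lemma 1.**

- (a) $\rho_1=1$, and $\rho_t=1+\frac12(\rho_{\lceil t/2\rceil}+\rho_{\lfloor t/2\rfloor})$ for $t\ge2$.
- (b) $\rho_k=1+2\sum_{h=1}^{k-1}p_h$.
- (c) $\sum_{u=0}^{\tau}p_{\max(u,\tau-u)}=1$ for every integer $\tau\ge0$.
- (d) $\log_2k\le\rho_k\le1+\log_2k$.

All lemmas are proved in the supplementary material. Our main result is the following.

**Theorem 1.** *Fix $k\ge2$. Let $n,s\to\infty$ with $m$ arbitrary, and suppose that*

$$8k^2ms^{1+1/k}\le q=o\big(ms^{1+1/(k-1)}\big).$$

*For monotone valuations, the best ratio of a non-adaptive mechanism with budget $q$ tends to $\rho_k$ against* OPT *and to $\rho_k+1$ against* LP. *Both limits are attained by DSIC and IR mechanisms, the second in polynomial time.*

## 4 NON-ADAPTIVE QUERIES

We begin with the lower bound, which assumes nothing about incentives or running time.

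**Theorem 2.** *Let $k\ge1$ and $K\ge2$ be integers. Suppose that*

$$s\ge2K(4K)^k,\qquad n\ge(2K)^{1+\lceil\log_2(k+1)\rceil},\qquad q\le\frac{ms^{1+1/k}}{32K^4}.$$

*For every non-adaptive mechanism with budget $q$, there is a nonzero monotone profile $\theta$ on which the expected welfare is at most*

$$\min\left\{\Big(\frac1{\rho_{k+1}}+\frac3K\Big)\mathrm{OPT}(\theta),\ \Big(\frac1{\rho_{k+1}+1}+\frac3K\Big)\mathrm{LP}(\theta)\right\}.$$

### 4.1 The hard instances

The idea is to place a long request between two short, valuable stretches of slots. A bundle that serves the request without covering either stretch needs two accurate endpoints, and a small form is unlikely to contain one. We then build each short stretch in the same way.

**Patterns.** Let $g=(s/2K)^{1/k}$, so that $g\ge4K$.

- A *pattern of rank* 1 consists of $K$ consecutive slots. We call it a *core*.
- A *pattern of rank* $t\ge2$ consists of $2K$ patterns, its *children*, whose ranks alternate between $\lceil t/2\rceil$ and $\lfloor t/2\rfloor$. Every two consecutive children are separated by an interval called a *gap*. The length of each of these $2K-1$ gaps is uniform in $\{1,\ldots,\lfloor g^{t-1}/4\rfloor\}$.

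The instance has one root pattern, of rank $k+1$. It lies at a uniformly random outlet, after an offset that is uniform in $\{0,\ldots,\lfloor s/2\rfloor\}$. All random choices are independent. The recursion tree is fixed, and we identify cores and gaps by their places in it.

A bundle that contains a gap $H$ is *loose for $H$* if it also contains the whole of a child adjacent to $H$. Otherwise it is *tight for $H$*. The ranks of the two children adjacent to a gap add up to the rank of their parent. For this reason, the following bound is the same at every rank.

**Lemma 2.** *A pattern of rank $t$ has at most $Kg^{t-1}$ slots, so the root fits in the horizon. For every gap $H$ and every fixed bundle $J$,*

$$\Pr[J\text{ is tight for }H]\le\frac{32K^3}{ms^{1+1/k}}.$$

**Weights.** The root has weight 1. Each child and each gap of a pattern of weight $w$ has weight $w/2K$. Hence the weight of a pattern is the total weight of the cores inside it, and a gap weighs as much as each adjacent child.

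**Agents.** Every core and every gap has its own fixed set of agents.

- A core $C$ of weight $w(C)$ has two agents. The *rigid* agent has value $w(C)$ for the bundles that contain $C$. The *flexible* agent has value $w(C)$ for the bundles that meet $C$.
- A gap $H$ of weight $w(H)$ has $K$ agents. One of them, chosen uniformly and independently, is its *owner* and has value $w(H)$ for the bundles that contain $H$. The others are *decoys* and have value $w(H)$ for the bundles that are loose for $H$.

All other values are 0, so every type is monotone. The decoys prevent a mechanism from identifying the owner through loose bundles and then giving it an unlisted tight bundle.

The tree has depth $D=\lceil\log_2(k+1)\rceil$. There are therefore at most $(2K)^D$ cores and fewer gaps, and we use at most $(K+2)(2K)^D\le n$ agents. Any remaining agents have the zero type.

**Lemma 3.** *The total weight of the gaps is $G=(1-\frac1{2K})(\rho_{k+1}-1)$. Every profile of the construction satisfies*

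$$\mathrm{OPT}\ge G+1\ge\Big(1-\frac1{2K}\Big)\rho_{k+1},\qquad\mathrm{LP}\ge G+2-\frac1K=\Big(1-\frac1{2K}\Big)(\rho_{k+1}+1).$$

**Lemma 4.** *Under the assumptions of Theorem 2, the mechanism's welfare is at most $1+2G/K$ in expectation over the profile and the seed.*

By Lemma 4, some profile has expected welfare at most $1+2G/K$. By Lemma 3, the fraction of OPT obtained on this profile is at most

$$\frac1{(1-\frac1{2K})\rho_{k+1}}+\frac2K\le\frac1{\rho_{k+1}}+\frac3K,$$

where we used $(1-\frac1{2K})^{-1}\le1+\frac1K$. The same calculation with $\rho_{k+1}+1$ applies to LP. This proves Theorem 2.

### 4.2 A matching bid form

Fix $k\ge1$ and let $\beta=\lceil s^{1/k}\rceil\ge2$. The *class* of a bundle $I=(a,b]$ is $\tau(I)=\min\{\lfloor\log_\beta(b-a)\rfloor,\,k-1\}$. Since $s\le\beta^k$, a bundle of class $\tau$ satisfies

$$\beta^\tau\le b-a\le\beta^{\tau+1}.\tag{2}$$

For $0\le u\le\tau$ and $v=\tau-u$, define the following enlargement of $I$ at the same outlet:

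$$I^u=\Big(\beta^u\lfloor a/\beta^u\rfloor,\ \min\{s,\ \beta^v\lceil b/\beta^v\rceil\}\Big].$$

The index $u$ trades accuracy at the left end for accuracy at the right end. The form $\mathcal F_k$ consists of all enlargements of all bundles.

**Lemma 5.** $|\mathcal F_k|\le8k^2ms^{1+1/k}$.

To move a fractional allocation onto the form, we send a share $p_{\max(u,\tau(I)-u)}$ of each bundle $I$ to $I^u$. The shares add up to 1 by Lemma 1(c). Formally, given $x$, let

$$y(i,J)=\sum_{(I,u):\,I^u=J}p_{\max(u,\tau(I)-u)}\,x(i,I).\tag{3}$$

**Lemma 6.** *Suppose that $x$ is feasible for (1) with forms $B$ and capacity 1. Then $y$ is feasible for (1) with forms $\mathcal F_k$ and capacity $\rho_k$. For monotone types, its value is at least that of $x$.*

### 4.3 Mechanisms

The next lemma is the coloring argument of Bar-Noy et al. [4], with a general capacity and a continuum of colors.

**Lemma 7.** *Let $y$ be feasible for (1) with capacity $\rho$.*

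- (a) *There is a lottery over allocations that gives $J$ to $i$ with probability exactly $y(i,J)/(\rho+1)$. For rational inputs it can be computed in polynomial time.*
- (b) *If, for each agent, the bundles in its support have a common cell, then there is a lottery with probabilities $y(i,J)/\rho$.*

Algorithm 1 combines this lottery with the fractional VCG payments of Lavi and Swamy [10].

> **Algorithm 1.**
> **Input:** forms $F_i$, non-negative reports $\hat\theta_i$ on $F_i$, and a capacity $\rho$.
>
> 1. Find an optimal solution $y$ of (1) for the reports. Let $W_i=\sum_J\hat\theta_i(J)y(i,J)$.
> 2. Let $Z_{-i}$ be the optimum of (1) without agent $i$, and let $P_i=Z_{-i}-\sum_{i'\ne i}W_{i'}$.
> 3. Draw an allocation from the lottery of Lemma 7(a).
> 4. If agent $i$ receives $J$ and $W_i>0$, charge it $\hat\theta_i(J)P_i/W_i$. Otherwise charge it nothing.

**Lemma 8.** *For fixed forms and capacity, Algorithm 1 is DSIC and IR. Its expected welfare is the optimum of (1) divided by $\rho+1$.*

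Run Algorithm 1 with the form $\mathcal F_k$ and capacity $\rho_k$. By Lemma 6, the optimum of (1) is at least $\mathrm{LP}(\theta)$, so the ratio against LP is $\rho_k+1$.

For the integral benchmark, apply (3) to an optimal allocation. Every bundle in an agent's support then contains that agent's optimal bundle. By Lemmas 6 and 7(b), some allocation that uses only bundles of $\mathcal F_k$ has welfare at least $\mathrm{OPT}(\theta)/\rho_k$. The VCG mechanism over all such allocations, with Clarke payments, is deterministic, DSIC and IR. It can be computed by a dynamic program that scans the outlets from left to right and records the set of agents already served. Together with Lemma 5, this gives the following result.

**Theorem 3.** *For monotone valuations and every $k\ge1$, the form $\mathcal F_k$ has at most $8k^2ms^{1+1/k}$ bundles and supports two non-adaptive DSIC and IR mechanisms:*

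- (a) *a deterministic mechanism with ratio $\rho_k$ against* OPT, *whose running time is $2^n$ times a polynomial;*
- (b) *a randomized polynomial-time mechanism with ratio $\rho_k+1$ against* LP.

Theorem 1 follows from Theorem 3 and from Theorem 2, the latter applied with $k-1$ in place of $k$ and an arbitrarily large constant $K$. Because the bounds are explicit, we can also let $k$ grow with $s$.

**Corollary 1.** *Let $s$ be sufficiently large, $n\ge s$, and $(\log_2s)^3\le\gamma\le s$. Against either benchmark, the best ratio of a non-adaptive mechanism with budget $\gamma ms$ is*

$$\log_2\frac{\log s}{\log\gamma}\pm O(1).$$

*The upper bound is attained by a randomized polynomial-time DSIC and IR mechanism.*

## 5 ADAPTIVE QUERIES

Theorem 2 fails when the questions to an agent may depend on its earlier answers. Monotone values can be approximated by binary search, but running VCG on approximate values need not be truthful. We avoid this difficulty with an idea of Dobzinski and Dughmi [7] from multi-unit auctions: an allocation is cancelled with a small probability that depends on how round its numbers are.

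**Theorem 4.** *Suppose that types are monotone with values in $\{0,\ldots,V\}$, where $V\ge2$. For every rational $\delta\in(0,1)$, there is a randomized DSIC and IR mechanism with ratio $2+\delta$ against* LP *that makes $O(\delta^{-1}ms\log^2s\log V)$ adaptive value queries per agent. For fixed $\delta$, it runs in polynomial time.*

After multiplication by $(2K)^D$, the values in Section 4.1 are integers bounded independently of $s$. On such values, and with sufficiently many agents, a constant ratio strictly between 2 and 3 against LP therefore needs $\Omega(ms^2)$ non-adaptive queries per agent but only $O(ms\log^2s)$ adaptive ones.

## 6 CONCLUSION

We determined the optimal welfare ratio of non-adaptive mechanisms between consecutive budget thresholds $ms^{1+1/k}$. Against the LP benchmark of [2], polynomial-time mechanisms that are truthful in expectation attain this ratio. Against the true optimum, ratio 2 takes $\Theta(ms^{3/2})$ values per agent when computation is unrestricted, and any smaller constant takes $\Theta(ms^2)$.

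Our lower bounds concern information, so they do not decide whether a polynomial-time mechanism with full reports can beat 2 against OPT. For the budgets of Theorem 1, they place the best polynomial-time ratio against OPT between $\rho_k$ and $\rho_k+1$. We leave open its exact value, as well as the tradeoff for a bounded number of rounds of queries.

## A SUPPLEMENTARY MATERIAL

### A.1 Proof of Lemma 1

The formula $\rho_k=d+k/2^d$ holds on the whole closed range $2^d\le k\le2^{d+1}$.

(a) Let $2^d\le t<2^{d+1}$ with $d\ge1$. Both $\lceil t/2\rceil$ and $\lfloor t/2\rfloor$ lie in $[2^{d-1},2^d]$. The average of their $\rho$-values is therefore $d-1+t/2^d=\rho_t-1$.

(b) The formula gives $\rho_{h+1}-\rho_h=2p_h$ for $h\ge1$. Sum over $h$.

(c) The sum equals 1 for $\tau=0$. In passing from $\tau-1$ to $\tau$, the multiset of indices gains two copies of $\tau$ and loses one copy of $\lfloor\tau/2\rfloor$. Since $p_{\lfloor\tau/2\rfloor}=2p_\tau$, the sum does not change.

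(d) For $x=k/2^d\in[1,2]$ we have $\log_2x\le x\le1+\log_2x$, where the second inequality follows from concavity. ∎

### A.2 Proof of Lemma 2

The length bound holds for $t=1$. For $t\ge2$, the children have rank at most $t-1$. By induction and $g\ge4K$, the length is at most

$$2K\cdot Kg^{t-2}+2K\cdot g^{t-1}/4\le Kg^{t-1}.$$

The root thus has at most $Kg^k=s/2$ slots, and it fits after any offset.

Let $H$ separate two children of a pattern of rank $t$. Condition on the lengths of all other gaps. This fixes the lengths $\ell$ and $\ell'$ of the children to the left and right of $H$. Their ranks add up to $t$, so $\ell\ell'\le K^2g^{t-2}$.

The outlet, the offset and the length of $H$ remain uniform and independent. The number of such triples is at least

$$m\cdot\frac s2\cdot\lfloor g^{t-1}/4\rfloor\ge\frac{msg^{t-1}}{16}.$$

Write $H=(a,b]$. Then $a$ is the offset plus a fixed number, and $b-a$ is the length of $H$. Distinct triples therefore give distinct bundles $H$.

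If $J=(a',b']$ is tight for $H$, then the outlets agree, $a'\le a<a'+\ell$, and $b'-\ell'<b\le b'$. At most $\ell\ell'$ triples satisfy these conditions. The conditional probability is thus at most $16K^2/(msg)$. The claim follows from $g\ge s^{1/k}/2K$. ∎

### A.3 Proof of Lemma 3

Let $G_t$ be the total weight of the gaps, at all depths, in a pattern of rank $t$ and weight 1. Then $G_1=0$ and

$$G_t=\Big(1-\frac1{2K}\Big)+\frac12\big(G_{\lceil t/2\rceil}+G_{\lfloor t/2\rfloor}\big).$$

By Lemma 1(a) and induction, $G_t=(1-\frac1{2K})(\rho_t-1)$.

The cores and gaps are pairwise disjoint. Giving each gap to its owner and each core to its rigid agent yields welfare $G+1$.

For the LP, again give each gap to its owner. Give each core to its rigid agent with fraction $1-1/K$, and give each of its $K$ single slots to its flexible agent with fraction $1/K$. This is feasible and has value $G+2-1/K$. ∎

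### A.4 Proof of Lemma 4

Consider any allocation. If a rigid or flexible agent obtains positive value, charge that value to its core. If an agent of a gap $H$ receives a bundle that is loose for $H$, choose an adjacent child inside that bundle and charge each core of the child its own weight. These charges add up to $w(H)$.

No core is charged twice. Indeed, every agent that charges a core holds all of it, except for its flexible agent, which holds at least one of its cells. The total charge is therefore at most 1. The only values left uncharged belong to owners that receive tight bundles. Let $E_H$ be the event that the owner of $H$ receives a bundle containing $H$. Then

$$\mathbb E[\text{welfare}]\le1+\sum_Hw(H)\Pr[E_H].$$

It remains to show that $\Pr[E_H]\le2/K$. Let $T_H$ be the event that the owner's form contains a bundle that is tight for $H$. The seed and the owner are independent of the outlet, the offset and the gap lengths. Lemma 2 and a union bound give

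$$\Pr[T_H]\le q\cdot\frac{32K^3}{ms^{1+1/k}}\le\frac1K.$$

Now fix the seed and every random choice except the owner of $H$. Let $\theta^0$ be the monotone profile in which all $K$ agents of $H$ are decoys and the other agents are unchanged. On $\theta^0$, at most one agent receives a bundle containing $H$.

An owner and a decoy differ only on tight bundles. So whenever $T_H$ fails, all answers are the same as on $\theta^0$, and the allocation is the same too. Hence at most one of the $K$ possible owners makes $E_H$ hold while $T_H$ fails. This gives $\Pr[E_H\setminus T_H]\le1/K$, as required. ∎

### A.5 Proof of Lemma 5

Fix an outlet and a pair $(u,v)$ that occurs, and let $\tau=u+v\le k-1$. The left end $a'$ of an enlargement is a multiple of $\beta^u$ in $[0,s)$. By (2) we have $\beta^u\le s$, so there are at most $2s/\beta^u$ choices for $a'$.

Before truncation at $s$, the right end is a multiple of $\beta^v$. It exceeds $a'$ by a positive amount that is at most $\beta^u+\beta^{\tau+1}+\beta^v\le2\beta^{\tau+1}$. This leaves at most $2\beta^{u+1}$ choices.

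Each outlet and pair thus contributes at most $4s\beta\le8s^{1+1/k}$ bundles. There are at most $k(k+1)/2\le k^2$ pairs. ∎

### A.6 Proof of Lemma 6

By Lemma 1(c), each agent's total mass is unchanged. Since $I\subseteq I^u$, monotonicity shows that the value does not decrease.

It remains to bound the load of a cell. Fix an outlet and a slot $j$. Consider a term of (3) with $I=(a,b]$ at this outlet and $j\in I^u$, and let $v=\tau(I)-u$. There are three cases.

*Case 1: $j\in I$.* These terms contribute at most 1 in total, because $x$ is feasible.

*Case 2: $j\le a$.* Let $a'=\beta^u\lfloor a/\beta^u\rfloor$. Then $a'<j\le a<a'+\beta^u$, and so $u\ge1$. Put

$$z=a'+\beta^u=\beta^u\lceil j/\beta^u\rceil.$$

By (2), $a<z\le a+\beta^u\le b$. Thus $I$ contains the slot $z$, which depends only on $j$ and $u$. For each $u$, the pairs $(i,I)$ in this case therefore have total $x$-mass at most 1. Each has share at most $p_u$, because $p$ is non-increasing. The case contributes at most $\sum_{u=1}^{k-1}p_u$.

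*Case 3: $j>b$.* Let $b'=\beta^v\lceil b/\beta^v\rceil$. Then $b'-\beta^v<b<j\le b'$, and so $v\ge1$. Put

$$z=b'-\beta^v+1=\beta^v(\lceil j/\beta^v\rceil-1)+1.$$

By (2), $a\le b-\beta^v<z\le b$. Thus $I$ contains a slot that depends only on $j$ and $v$. As before, the case contributes at most $\sum_{v=1}^{k-1}p_v$.

The load is at most $1+2\sum_{h=1}^{k-1}p_h$, which equals $\rho_k$ by Lemma 1(b). ∎

### A.7 Proof of Lemma 7

(a) Two pairs $(i,J)$ *conflict* if they share an agent or a cell. Process the pairs in non-decreasing order of their first slot. Assign to $(i,J)$ the leftmost subset of $[0,\rho+1)$ of measure $y(i,J)$ that avoids the sets of all earlier conflicting pairs.

An earlier bundle that meets $J$ contains the first cell of $J$, so such pairs occupy measure at most $\rho-y(i,J)$. Earlier pairs of agent $i$ occupy measure at most 1. Hence enough room is always left.

Draw a uniform point of $[0,\rho+1)$ and select the pairs whose sets contain it. They form an allocation, and each is selected with the stated probability. Every step creates at most one new breakpoint, and all breakpoints are multiples of $1/Q$, where $Q$ is a common denominator of $y$ and $\rho$. The construction therefore takes polynomial time.

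(b) Now two pairs in the support with the same agent also share a cell. All earlier conflicts then occupy measure at most $\rho-y(i,J)$, so the interval $[0,\rho)$ suffices. ∎

### A.8 Proof of Lemma 8

Removing agent $i$ from $y$ leaves a feasible solution, so $P_i\ge0$. Also $Z_{-i}\le\sum_{i'}W_{i'}$, so $P_i\le W_i$. No agent pays more than its reported value for the bundle it receives, which gives IR.

The expected payment of agent $i$ is $P_i/(\rho+1)$. This also holds when $W_i=0$, since then $P_i=0$. Its expected utility is therefore

$$\frac1{\rho+1}\Big(\sum_J\theta_i(J)y(i,J)+\sum_{i'\ne i}\sum_J\hat\theta_{i'}(J)y(i',J)-Z_{-i}\Big).\tag{4}$$

Neither $Z_{-i}$ nor the feasible region depends on the agent's report, and a truthful report makes Step 1 maximize (4). This gives DSIC. The welfare claim follows from Lemma 7(a). ∎

### A.9 Proof of Corollary 1

Let $\lambda=\log s/\log\gamma\ge1$. All estimates below are for sufficiently large $s$.

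*Upper bound.* Take $k=\lceil4\lambda\rceil\le5\lambda\le\log_2s$. Then $k^2\le\gamma^{2/3}$ and $s^{1/k}\le\gamma^{1/4}$, so $8k^2s^{1/k}\le\gamma$. Theorem 3(b) and Lemma 1(d) give ratio at most $2+\log_2(5\lambda)$ against LP, and hence against OPT.

*Lower bound.* Take $k=\lfloor2\lambda/3\rfloor$ and $K=\lceil\gamma^{1/10}\rceil$. If $k=0$, then $\lambda<3/2$ and there is nothing to prove. Otherwise $s^{1/k}\ge\gamma^{3/2}\ge32K^4\gamma$, which is the budget condition of Theorem 2. Moreover,

$$n\ge s\ge(32K^4)^k\ge2K(4K)^k\ge(2K)^{1+\lceil\log_2(k+1)\rceil},$$

so the other two conditions hold as well. With $\rho=\rho_{k+1}$, the ratio against either benchmark is at least

$$\Big(\frac1\rho+\frac3K\Big)^{-1}\ge\rho-\frac{3\rho^2}K.$$

By Lemma 1(d), $\log_2(2\lambda/3)\le\rho=O(\log\log s)$. Since $K\ge(\log_2s)^{3/10}$, the subtracted term is $o(1)$. ∎

### A.10 Proof of Theorem 4

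Let $d=\lceil\log_2s\rceil$ and $\eta=\delta/4d$. For $1\le b\le s$, let $\nu(b)$ be the exponent of 2 in $b$, and put

$$\omega(b)=(1+\eta)^{\nu(b)-d}\in[e^{-\delta/4},1].$$

The *discounted value* of $J=(a,b]$ is $\theta'_i(J)=\omega(b)\theta_i(J)$.

*Queries.* Fix an agent $i$, an outlet and a left end $a$. The function $f(b)=\theta_i((a,b])$ is non-decreasing. Split the right ends with $f(b)\ge1$ into maximal runs on which $\lfloor\log_{1+\eta}f(b)\rfloor$ is constant. There are $O(\eta^{-1}\log V)$ possible runs, and binary search locates each with $O(\log s)$ queries.

In each run, keep and query those $b$ for which $\nu(b)$ exceeds all earlier values of $\nu$ in the run. At most $d+1$ are kept per run. Let $F_i$ be the set of all bundles kept for agent $i$. The total number of queries is as claimed. An agent whose answers are not consistent with any admissible type receives the empty form.

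*Domination.* Every bundle of positive value contains a kept bundle whose discounted value is at least as large. To see this, suppose that $b$ lies in a run and is not kept. Some earlier member of the run has exponent at least $\nu(b)$. Between two integers with the same exponent lies one with a larger exponent, so the run has a kept $b'<b$ with $\nu(b')>\nu(b)$. Then

$$\omega(b')f(b')\ge(1+\eta)\,\omega(b)f(b')\ge\omega(b)f(b).$$

Consequently, in any solution of (1), the mass that a truthful agent has on bundles of positive value can be moved onto $F_i$, and its other mass dropped. This raises no load and loses no discounted value.

*Allocation and payments.* Run Steps 1–3 of Algorithm 1 with the forms $F_i$, the discounted reports and $\rho=1$. An agent selected for $J=(a,b]$ receives it with probability $\omega(b)$. In that event it pays its undiscounted reported value times $P_i/W_i$, or 0 if $W_i=0$. In every other event it receives nothing and pays nothing.

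*Incentives.* As in A.8, $0\le P_i\le W_i$, which gives IR. The expected utility of agent $i$ is (4) with $\rho=1$ and discounted values. The agent's answers affect neither the queries to the others nor $Z_{-i}$. Whatever it answers, $y$ is feasible for (1) with its own form replaced by $B$. By domination, truthful answers maximize (4) over this whole region. The mechanism is therefore DSIC.

*Welfare.* By domination, the optimum found in Step 1 equals the discounted optimum over all bundles, which is at least $e^{-\delta/4}\mathrm{LP}(\theta)$. The expected welfare is half of this optimum, and $2e^{\delta/4}\le2+\delta$. ∎
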